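# Bagging Can Change the Rate: Minimax Optimal Ensembles of Overfitted Sparse Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging helps most when the base learner overfits. Yet for resamples of the same order as the data set, existing analyses explain only gains by constant or logarithmic factors. We show that in high dimensions the gain can be polynomial. In sparse linear regression with Gaussian features, basis pursuit interpolates the noise and has error of order $1/\log d$. We determine the worst-case error of its bagged version up to logarithmic factors. For fixed sparsity and $d=n^\beta$, the ordinary bootstrap makes basis pursuit minimax rate optimal if and only if $\beta\ge 2e$. Bagging also turns inconsistent forward selection into an estimator with the oracle rate. Both upper bounds rest on one inequality for general sparse learners, including fully grown trees: bagging shrinks the influence of irrelevant features by a power of the dimension, and the exponent cannot be improved.

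## 1 Introduction

Bagging (Breiman, 1996) fits a learner to many resamples of the data and averages the results. It is routinely applied to learners that fit the training noise perfectly, and the average is often far more accurate than any of its members.

Theory accounts for only part of this improvement. For smooth statistics, bagging has a second-order effect (Buja & Stuetzle, 2006). For hard thresholding and for high-dimensional regression with $d\asymp n$, it changes the limiting risk by a constant factor (Bühlmann & Yu, 2002; Koriyama et al., 2024). In realizable PAC learning it removes a logarithm (Larsen, 2023).

Larger gains are known when the resamples are a vanishing fraction of the data. The bagged nearest neighbor rule, for example, can then be rate optimal (Biau et al., 2010), although it stays inconsistent at any fixed fraction (Hall & Samworth, 2005). In such results the resample size is a regularization parameter that has to be tuned. This leaves the case of Breiman's original procedure:

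> *Can bagging with resamples of size proportional to $n$ improve the rate of an overfitted learner by a polynomial factor, or even make it minimax optimal?*

We answer this question positively, to our knowledge for the first time. Let $\phi\in(0,1)$ be the fraction of the observations that appear in a resample, and set
$$\gamma=\frac{1-\phi}{1+\phi}.$$

- For basis pursuit, we prove that bagging reduces the cost of fitting the noise from $1/\log d$ to $(n/d)^\gamma$, with a lower bound that matches up to logarithms. For large enough polynomial $d$, the ensemble is minimax rate optimal without knowing the sparsity or the noise level (Section 2.2).
- For forward selection run until it is inconsistent, we prove that the ensemble attains the rate of least squares on the true support (Section 2.3).
- For general learners that select at most $k$ out of $d$ irrelevant features, we prove that bagging multiplies the influence of these features by $O((k\log d/d)^\gamma)$ (Section 3).

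## 2 Bagging for Sparse Regression

We describe the setting in Section 2.1 and then treat the two base learners in turn.

### 2.1 Setting

We observe $n$ independent pairs with $x_i\sim\mathcal N(0,I_d)$ and $y_i=\langle x_i,w^*\rangle+\xi_i$, where the noise $\xi_i\sim\mathcal N(0,\sigma^2)$ is independent of $x_i$ and $\sigma>0$. The support $S$ of $w^*$ has size $s$, and $N$ is its complement. The risk of an estimator is $R(w)=\mathbb E\|w-w^*\|_2^2$.

A resample $I$ is drawn by one of two schemes:

- *Subsampling:* a uniform subset of $\lceil\phi n\rceil$ rows, for a fixed $\phi\in(0,1)$.
- *Bootstrap:* $n$ rows drawn with replacement, in which case $\phi=1-1/e$.

Given a base learner $\hat w$ and independent resamples $I_1,\dots,I_B$, the bagged estimators are
$$\bar w_B=\frac1B\sum_{b=1}^B\hat w(I_b),\qquad \bar w_\infty=\mathbb E_I\,\hat w(I).$$
Throughout this section we fix $\kappa>0$ and assume
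$$n^{1+\kappa}\le d\le\exp(n^{1/4}),\qquad 1\le s\le n/\log^4d,\qquad \|w^*\|_2\le\sigma d.\tag{1}$$
Constants $c,C>0$ depend only on $\phi$ and $\kappa$, and $n$ is larger than such a constant.

### 2.2 Main Result

Basis pursuit is the minimum $\ell_1$-norm interpolator
$$\hat w(I)=\arg\min_w\{\|w\|_1:\ \langle x_i,w\rangle=y_i\ \text{ for all } i\in I\}.$$

**Theorem 2.1.** *Assume (1). For either resampling scheme and every $1\le B\le\infty$, bagged basis pursuit satisfies*
$$R(\bar w_B)\le(2+o(1))\frac{\sigma^2s\log d}{\phi n}+C\sigma^2\Big[\Big(\frac nd\Big)^{\gamma}+\frac1{B\log d}\Big],$$
$$R(\bar w_B)\ge c\sigma^2\Big[\frac{(n/d)^\gamma}{\log^{5/2}d}+\frac1{B\log d}\Big].$$

The proof is in Appendix B.

**Minimax optimal rates.** The minimax risk over $s$-sparse vectors is at least $(2-o(1))\sigma^2s\log(d/s)/n$ (Su & Candès, 2016). For fixed $s$ and $d=n^\beta$, the worst-case risk of $\bar w_\infty$ is therefore $\sigma^2n^{-\min\{1,\gamma(\beta-1)\}}$ up to logarithms. It is within a constant factor of the minimax risk if and only if $\beta\ge2/(1-\phi)$.

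| Resampling scheme | Exponent $\gamma$ | Minimax rate if and only if |
|---|---|---|
| Subsampling, $\phi=1/3$ | $1/2$ | $\beta\ge3$ |
| Subsampling, $\phi=1/2$ | $1/3$ | $\beta\ge4$ |
| Bootstrap | $1/(2e-1)$ | $\beta\ge2e$ |

In this range, a number of resamples of order $n/(s\log^2d)$ is necessary and sufficient.

**The leading constant.** Take $\phi=1-\epsilon$, $d\ge n^{2/\epsilon}$ and $B\ge n$. The risk is then at most $(1-\epsilon)^{-2}+o(1)$ times the minimax risk, for every $s$ allowed by (1). In high enough dimension, omitting a small fraction of the rows from each fit thus nearly recovers the optimal constant.

**Comparison with a single fit.** Basis pursuit on all $n$ rows has squared error $(1+o(1))\sigma^2/\log(d/n)$ (Wang et al., 2022). Every $n$-sparse interpolator has error at least $\sigma^2/\mathrm{polylog}(d)$ (Chatterji & Long, 2022). Theorem 2.1 gives a polynomial improvement for every $\beta>1$, although each member of the ensemble is such an interpolator on its resample.

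### 2.3 Forward Selection

Forward variable selection is one of the examples in Breiman (1996). We use the version known as orthogonal matching pursuit. Each of its $k$ steps adds the column with the largest absolute inner product with the residual and refits by least squares.

**Theorem 2.2.** *Assume (1) and $\min_{j\in S}|w^*_j|\ge C_0\sigma\sqrt{\log d/n}$ for a large enough constant $C_0$. Let $s\le k\le\phi n/(2\log d)$. Forward selection with $k$ steps, run on all rows or on one subsample, has risk at least $c\sigma^2(k-s)\log d/n$. Its bagged version with subsampling satisfies*
$$R(\bar w_B)\le C\sigma^2\Big[\frac sn+\Big(\frac nd\Big)^\gamma+\frac1B\Big].$$

The proof is in Appendix C. For $k\asymp n/\log d$ the base learner is inconsistent. Nevertheless, if $d\ge n^{2/(1-\phi)}$ and $B\ge n$, the ensemble has the oracle rate $\sigma^2s/n$.

## 3 Bagging for General Sparse Learners

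The exponent $\gamma$ appears in both theorems because it does not depend on how the features are selected. We now state the general result.

### 3.1 Setting

Besides the Gaussian model, we consider a *binary model* with inputs $x=(x',z)$. The pair $(x',y)$ has an arbitrary distribution, and the irrelevant features $z\in\{\pm1\}^d$ are uniform and independent of it.

A learner may be given any number of irrelevant columns. To break ties, each column may carry an independent uniform tag, redrawn for every resample. The learner returns a predictor $\hat f$, and we associate with its run a set $J$ of *used* irrelevant columns. We call it **$k$-selective** if the following hold almost surely:

1. $|J|\le k$, and $\hat f$ does not depend on irrelevant features outside $J$.
2. Permuting the irrelevant columns, with their tags, permutes the output accordingly.
3. Deleting irrelevant columns outside $J$ leaves $J$ unchanged.

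The learner is not told which features are irrelevant. Examples include:

- basis pursuit, the Lasso and fully grown CART, with $k=n$;
- forward selection and best subset selection of size $k$;
- boosting of single features for $k$ rounds.

In the binary model we measure the dependence on irrelevant features by their total influence
$$\mathcal I(f)=\sum_{j=1}^d\mathbb E_x(\partial_jf(x))^2,\qquad \partial_jf(x)=\tfrac12\big(f(x^{z_j=1})-f(x^{z_j=-1})\big).$$
By the Poincaré inequality, $\mathbb E\,\mathrm{Var}(f(x)\mid x')\le\mathcal I(f)$. For a linear predictor in the Gaussian model we set $\mathcal I(f)=\|w_N\|_2^2$.

### 3.2 Contraction of the Irrelevant Features

Let $\hat f$ be the fit on one resample, and let $\bar f_\infty$ be its average over resamples and tags.

**Theorem 3.1.** *Let $n\le d\le\exp(n^{1/4})$ and let the learner be $k$-selective. Assume one of the following:*

*(i) The data follow the binary model, with either resampling scheme.*

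*(ii) The data follow the Gaussian model with $s\le d/2$, and we use subsampling. The learner returns a linear predictor, uses no tags, and gives the same output on $(X,y)$ and $(OX,Oy)$ for every orthogonal matrix $O$.*

*Then*
$$\mathbb E\,\mathcal I(\bar f_\infty)\le C\Big(\frac{k\log d}{d}\Big)^{\gamma}\mathbb E\,\mathcal I(\hat f)+d^{-20}\big(\mathbb E\,\mathcal I(\hat f)^2\big)^{1/2}.$$

The proof is in Appendix A. The invariance in (ii) holds for every method that sees the data only through the Gram matrix of $(X,y)$.

**Tightness.** By the lower bound in Theorem 2.1, $\gamma$ cannot be replaced by a larger exponent in (ii).

**Fully grown trees.** Consider bootstrap-bagged CART with labels $\pm1$, grown until the leaves are pure. For fixed $x'$, a tree with at most $n$ leaves queries at most $\log_2n$ irrelevant features on average, because this average equals the entropy of the leaf reached. Hence $\mathcal I(\hat f)\le\log_2n$, and
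$$\mathbb E\,\mathrm{Var}(\bar f_\infty(x)\mid x',\text{data})\le C\log n\,\Big(\frac{n\log d}d\Big)^{1/(2e-1)}.$$
At the same time, $y_i\bar f_\infty(x_i)\ge2\phi-1>1/4$ whenever the training inputs are distinct. The ensemble therefore reproduces every noisy training label, while at test points it almost ignores the irrelevant features. This is a quantitative form of the "spiked-smooth" behavior proposed by Wyner et al. (2017).

## 4 Proof Idea and Discussion of the Assumptions

### 4.1 Proof idea

Fix all the data except one irrelevant column, and view the coefficient of this column as a function $F$ of its entries. A counting argument shows that $F$ is nonzero with probability at most $\pi\asymp k\log d/d$.

Averaging over resamples acts on $F$ like a noise operator. By hypercontractivity, the squared $L^2$ norm of the average is bounded, up to a constant, by
$$\|F\|_{1+\phi}^2\le\pi^{\gamma}\|F\|_2^2 .$$
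In words, a column that happens to fit the noise of one resample rarely fits that of another, even when the two share most of their rows.

This helps only if the base learner is already accurate on the relevant coordinates. For basis pursuit, a leave-one-column-out argument shows that each of them has error $O(\sigma\sqrt{\log d/n})$. The slow rate of a single fit thus comes entirely from the part that bagging removes.

For the lower bound, we correlate the ensemble with an exponential test function of the inner products between the columns and the noise.

### 4.2 Limitations and discussion of the assumptions

**Distribution of the features.** The irrelevant columns must be independent. Our arguments do not cover general correlated designs.

**Signal strength.** The bound on $\|w^*\|_2$ in (1) only controls the contribution of rare events to the expectation, and any fixed power of $d$ would do. Theorem 2.1 needs no lower bound on the nonzero coefficients.

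**Bias.** Theorem 3.1 does not describe how the predictor depends on the relevant features. This needs a separate argument for each learner. In particular, we do not claim that bagged trees are consistent.

## 5 Related Work

The closest work on bagged sparse interpolators is Koriyama et al. (2024). They derive exact limiting risks for ensembles of regularized estimators, including minimum $\ell_1$-norm interpolators, when $d/n$ converges to a constant. Liu et al. (2018) also study bagging in sparse regression and the role of the sampling ratio. Chatterji & Long (2022) explain the slow rate of sparse interpolators by their failure to spread the noise over many coordinates.

Stability selection (Meinshausen & Bühlmann, 2010) rests on the related observation that spurious features are seldom selected twice. Its analysis compares disjoint, hence independent, halves of the data. The risk of bagging is instead determined by overlapping resamples.

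Our tools have a long history. Using hypercontractivity to show that rare events are sensitive to noise goes back to Kahn et al. (1988). Lemma A.1 is a column version of the counting arguments for random sampling in geometry (Clarkson & Shor, 1989) and for stable sample compression (Bousquet et al., 2020).

## 6 Conclusion and Future Work

Bagging at a fixed resampling fraction can replace regularization for sparse learners. It removes all but a polynomially small part of the noise fitted by irrelevant features, with an exponent that depends only on that fraction. Three questions remain open: the exact logarithmic factor in Theorem 2.1, correlated designs, and the bias of bagged trees.

## A Proof of Theorem 3.1

Throughout the appendix, $L=\log d$ and $\eta=\sqrt{L/n}$, so that $\eta L\to0$. We write $\bar\Phi$ for the standard Gaussian tail. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $d^{-K}$, where $K$ can be any fixed number at the price of the other constants. We fix $K$ large enough to absorb all union bounds and polynomial factors below.

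We use three classical inequalities, valid for $1<p\le2$. All norms are taken with respect to probability measures.

- **Bonami (1970).** On the discrete cube, $\sum_A(p-1)^{|A|}\hat F(A)^2\le\|F\|_p^2$.
- **Beckner (1992).** If $F=\sum_qF_q$ is the expansion in spherical harmonics on a sphere, then $\sum_q(p-1)^q\|F_q\|_2^2\le\|F\|_p^2$.
- **Nelson (1973).** If $G,G'$ are jointly Gaussian with the same law and correlation in $[0,p-1]$, then $\mathbb E F(G)F(G')\le\|F(G)\|_p^2$.

We take $p=1+\phi+C\eta$ with $C$ large enough.

### A.1 A new column is rarely used

Let $d_0\ge d/2$ be the number of irrelevant columns. Let $\pi_j$ be the conditional probability that $j\in J$, given everything except column $j$ and its tag.

**Lemma A.1.** *For a $k$-selective learner, $\mathbb E\pi_j\le k/d_0$, and w.o.p. $\pi_j\le\bar\pi_k:=C_1kL/d$.*

*Proof.* Condition on the resample, the responses and the relevant features. Add $q$ independent new columns to the $d_0-1$ irrelevant columns other than $j$, and call the resulting collection $U$. Say that a $q$-subset $Q\subset U$ is *good* if every $z\in Q$ belongs to $J((U\setminus Q)\cup\{z\})$. Then $\mathbb E\pi_j^q$ is the probability that the new columns form a good set. By exchangeability,
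$$\mathbb E\pi_j^q=\mathbb E\,\#\{\text{good sets}\}\Big/\binom{d_0+q-1}{q}.$$

If $Q$ is good and $Q'\subsetneq Q$, then $J(U\setminus Q')$ meets $Q\setminus Q'$. Otherwise, pick $z\in Q\setminus Q'$ and delete the other elements of $Q\setminus Q'$ from $U\setminus Q'$. By property 3, $z$ is still unused, which contradicts the goodness of $Q$.

Every good set can therefore be built by $q$ successive choices, each among at most $k$ columns. There are at most $k^q$ good sets, so $\mathbb E\pi_j^q\le(kq/d_0)^q$. Taking $q=1$ gives the first claim. Markov's inequality with $q=\lceil KL\rceil$ gives the second. ∎

In each of the two cases of the theorem, we will prove
$$\mathbb E\,\mathcal I(\bar f_\infty)\le C\,\mathbb E\big[\max_j\pi_j^{2/p-1}\,\mathcal I(\hat f)\big]+d^{-21}\big(\mathbb E\,\mathcal I(\hat f)^2\big)^{1/2}.\tag{2}$$
This implies the theorem. Indeed, $2/p-1=\gamma-O(\eta)$ and $d^{O(\eta)}\to1$, so w.o.p. the maximum is at most $2\bar\pi_k^\gamma$. On the remaining event we use $\pi_j\le1$ and Cauchy–Schwarz.

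### A.2 Binary features

For every set $A$ of rows,
$$\mathbb P(A\subset I)\le\mathbb P(1\in I)^{|A|}\le(p-1)^{|A|}.$$
For the bootstrap, the first inequality follows from the negative association of multinomial counts.

Fix $j$, a test point $x$, and all the data except the $j$th column $z\in\{\pm1\}^n$. Let $\omega$ consist of the resample $I$ and the tags of the other columns. Let $F_\omega(z)$ be the average of $\partial_j\hat f(x)$ over the tag of column $j$. Then $\partial_j\bar f_\infty(x)=\mathbb E_\omega F_\omega(z)$.

Since $F_\omega$ depends only on the rows in $I$, we have $\hat F_\omega(A)=0$ unless $A\subset I$. Parseval's identity, Cauchy–Schwarz and Bonami's inequality give
$$\mathbb E_z(\mathbb E_\omega F_\omega)^2=\sum_A\big(\mathbb E_\omega[\mathbf 1_{A\subset I}\hat F_\omega(A)]\big)^2\le\mathbb E_\omega\sum_A(p-1)^{|A|}\hat F_\omega(A)^2\le\mathbb E_\omega\|F_\omega\|_p^2.$$
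The derivative $\partial_j\hat f(x)$ vanishes unless $j\in J$. By Jensen's and Hölder's inequalities,
$$\|F_\omega\|_p^2\le\pi_j^{2/p-1}\,\mathbb E_{z,\text{tag}}(\partial_j\hat f(x))^2.$$
Taking expectations and summing over $j$ proves (2).

### A.3 Gaussian features

For later use, we allow any subsample size $m=(\phi+O(\eta))n$.

**Lemma A.2.** *Let $\ell/m=\phi+O(\eta)$. Let $z=(u,v)$ and $z'=(u,v')$, where $u\in\mathbb R^\ell$ and $v,v'\in\mathbb R^{m-\ell}$ are independent standard Gaussian vectors. Let $O$ be an independent Haar orthogonal matrix. For every $F$ with finite fourth Gaussian moment,*
$$\mathbb E\,F(Oz)F(Oz')\le C\|F\|_p^2+Cd^{-K/2}\|F\|_4^2.$$

*Proof.* Let $\mathcal T$ be the event that $\|u\|^2$, $\|v\|^2$, $\|v'\|^2$ and $\langle v,v'\rangle$ are all within $Cm\eta$ of their means. It holds w.o.p., so its complement contributes at most $d^{-K/2}\|F\|_4^2$.

Put $A=\|z\|^2$ and $A'=\|z'\|^2$, and let $\rho$ be the cosine of the angle between $z$ and $z'$. On $\mathcal T$ we have $\rho=\phi+O(\eta)$.

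*Step 1: the angular part.* Define $F^A(\theta)=F(\sqrt A\,\theta)$ on $S^{m-1}$. By the Funk–Hecke formula,
$$\mathbb E_O\,F(Oz)F(Oz')=\sum_qP_q(\rho)\langle F^A_q,F^{A'}_q\rangle,$$
where $P_q$ is the Gegenbauer polynomial normalized by $P_q(1)=1$. Laplace's formula states that $P_q(\rho)=\mathbb E(\rho+i\sqrt{1-\rho^2}\,\zeta)^q$, where $\zeta$ is one coordinate of a uniform point on $S^{m-2}$.

Since $|\zeta|\le C\eta$ w.o.p., we have $|P_q(\rho)|\le(p-1)^q+d^{-K}$ on $\mathcal T$. By Cauchy–Schwarz and Beckner's inequality, the sum is at most
$$\|F^A\|_p\|F^{A'}\|_p+d^{-K}\|F^A\|_2\|F^{A'}\|_2.$$
The second term has expectation at most $d^{-K}\|F\|_2^2$.

*Step 2: the radial part.* Let $\nu\asymp n$. By Stirling's formula, the ratio of the $\chi^2_\nu$ density to the $\mathcal N(\nu,2\nu)$ density is $\exp(O(\eta+n\eta^3))=1+o(1)$ at all points within $O(n\eta)$ of $\nu$.

Set $H(a)=\|F^a\|_p\mathbf 1\{|a-m|\le2Cm\eta\}$. We replace the independent variables $\|u\|^2,\|v\|^2,\|v'\|^2$ by Gaussians with the same means and variances. This turns $(A,A')$ into a Gaussian pair $(\tilde A,\tilde A')$ with correlation $\ell/m\le p-1$. Nelson's inequality and a second density comparison give
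$$\mathbb E[H(A)H(A')\mathbf 1_{\mathcal T}]\le C\,\mathbb EH(\tilde A)H(\tilde A')\le C\|H(\tilde A)\|_p^2\le C\|H(A)\|_p^2\le C\|F\|_p^2.\qquad∎$$

*Proof of (2).* For independent subsamples $I,I'$,
$$\mathbb E\|\bar w_{\infty,N}\|_2^2=\sum_{j\in N}\mathbb E\,\hat w_j(I)\hat w_j(I').$$
The overlap $\ell=|I\cap I'|$ satisfies $\ell/m=\phi+O(\eta)$ w.o.p. The other overlaps are absorbed by the last term of (2).

Fix $I$ and $I'$. Given the shared rows, the two fits are independent and identically distributed. Let $W$ be the data on $I$ without column $j$, and write $\hat w_j(I)=F_W(z)$, where $z$ is column $j$ on $I$. Conditioning on more information can only increase the second moment of a conditional mean, so
$$\mathbb E\,\hat w_j(I)\hat w_j(I')=\mathbb E\big(\mathbb E[\hat w_j(I)\mid\text{shared rows}]\big)^2\le\mathbb E\,F_W(z)F_W(z'),$$
with $z,z'$ as in Lemma A.2.

The rows of $W$ are i.i.d. centered Gaussian vectors, so $O^\top W$ has the same law as $W$. By the invariance of the learner, $F_{O^\top W}(z)=F_W(Oz)$. The right side therefore equals $\mathbb E\,F_W(Oz)F_W(Oz')$.

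We apply Lemma A.2 given $W$, together with Hölder's inequality $\|F_W\|_p^2\le\pi_j^{2/p-1}\|F_W\|_2^2$. Summing over $j$ proves (2). ∎

## B Proof of Theorem 2.1

We use the following consequence of Proposition 10.4 in Halko et al. (2011). If $G$ is a standard Gaussian $a\times b$ matrix with $a\ge\max(2b,8)$, its smallest singular value satisfies
$$\mathbb P\big(s_{\min}(G)\le\sqrt a/(2eu)\big)\le u^{-a/2},\qquad u\ge1.\tag{3}$$

The vector $w^*+X^+\xi$ interpolates all $n$ rows. Hence, for every resample, $\|\hat w\|_1\le\|w^*\|_1+\sqrt d\,\|\xi\|_2/s_{\min}(X)$. By (1) and (3),
$$\mathbb E\|\hat w-w^*\|_1^4\le(C\sigma d^2)^4.$$
The failure of an overwhelming event thus contributes at most $\sigma^2d^{-10}$ to a second moment of the error. We call such terms *negligible*.

In B.1 and B.2, $X$, $y$ and $\xi$ refer to a sample with $m\in[\phi n/2,n]$ rows.

### B.1 The dual solution

Almost surely, basis pursuit has a unique solution, with at most $m$ nonzero entries. It is therefore $n$-selective. Its dual solution
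$$\lambda=\arg\max\{\langle\lambda,y\rangle:\|X^\top\lambda\|_\infty\le1\}$$
is also almost surely unique, because $y$ has a density given $X$. Define $t$ by $2\bar\Phi(t)=\bar\pi_n$. By (1),
$$cL\le t^2\le2L,\qquad e^{t^2/2}\asymp\frac d{nL^{3/2}}.\tag{4}$$

**Lemma B.1.** *Consider the Gaussian model with $d$ or $d-1$ columns, any ground truth with at most $s$ nonzero entries, and any noise level $\sigma>0$.*

*(a) $\mathbb E\,2\bar\Phi(1/\|\lambda\|_2)\le2n/d$, and w.o.p. $\|\lambda\|_2\le1/t$.*

*(b) W.o.p. $\langle\lambda,\xi\rangle\ge c\sigma\sqrt{m/L}$. With probability $1-o(1)$, $\langle\lambda,\xi\rangle\ge(1-o(1))\sigma\sqrt{m/(2L)}$.*

*Proof.* (a) A new column $z$ with $|\langle\lambda,z\rangle|>1$ makes the unique dual optimum infeasible. The optimal value then strictly decreases, so $z$ is used. Given the data, this happens with probability $2\bar\Phi(1/\|\lambda\|_2)$. Both claims follow from Lemma A.1.

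(b) Strong duality and $\|X^\top\lambda\|_\infty\le1$ give $\langle\lambda,\xi\rangle\ge\|\hat w\|_1-\|w^*\|_1$. Let $P$ be the projection onto the span of $X_S$, and let $P^\perp=I-P$. For $\tau\asymp\sqrt L$, put
$$\mu=X_S(X_S^\top X_S)^{-1}\operatorname{sgn}(w^*_S),\qquad v=\frac{P^\perp\xi}{\|P^\perp\xi\|_2},\qquad\lambda_0=\mu+\frac v\tau.$$
W.o.p. $\|\mu\|_2\le2\sqrt{s/m}\le CL^{-2}$, so $\|\lambda_0\|_2=(1+o(1))/\tau$.

We have $X_S^\top\lambda_0=\operatorname{sgn}(w_S^*)$, and $\lambda_0$ is independent of $X_N$. Hence $\lambda_0$ is dual feasible except with conditional probability $2d\exp(-(1-o(1))\tau^2/2)$. When it is feasible, w.o.p.
$$\|\hat w\|_1-\|w^*\|_1\ge\langle\lambda_0,\xi\rangle\ge\|P^\perp\xi\|_2/\tau-\|\mu\|_2\|\xi\|_2\ge(1-o(1))\sigma\sqrt m/\tau.$$
The first claim follows with $\tau^2=(2K+4)L$. The second follows with $\tau^2=(2+\epsilon)L$ for arbitrarily small $\epsilon>0$. ∎

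### B.2 The coordinates of a single fit

**Proposition B.2.** *Let $h=\hat w-w^*$.*

*(a) W.o.p. $\|h_S\|_\infty\le C\sigma\sqrt{L/m}$. Moreover, $\mathbb E\|h_S\|_2^2\le(2+o(1))\sigma^2sL/m$.*

*(b) W.o.p. $\|\hat w_N\|_1\ge c\sigma\sqrt{m/L}$. Moreover, $\mathbb E\|\hat w_N\|_2^2\asymp\sigma^2/L$.*

*Proof.* Fix a column $X_j$ and let $V(r)=\min\{\|w\|_1:X_{-j}w=r\}$. The coefficient $\hat w_j$ minimizes $b\mapsto|b|+V(y-bX_j)$.

For $0\le a\le\sigma$, put $b_0=w_j^*+a$. Let $\lambda_a$ be the dual solution without column $j$ for the response
$$y-b_0X_j=X_{-j}w^*_{-j}+\xi_a,\qquad\xi_a=\xi-aX_j.$$
This is a Gaussian model with noise variance $\sigma_a^2=\sigma^2+a^2$, so Lemma B.1 applies to $(\lambda_a,\xi_a)$.

The vector $\lambda_a$ is a subgradient of $V$ at this response. The optimality of $\hat w_j$ therefore gives
$$|\hat w_j|-|b_0|\le(\hat w_j-b_0)\langle\lambda_a,X_j\rangle.$$
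Consequently,
$$h_j>a\quad\Longrightarrow\quad\langle\lambda_a,X_j\rangle\ge e_j,\qquad e_j=\begin{cases}+1,&j\in N,\\-1,&j\in S.\end{cases}\tag{5}$$
Gaussian conditioning gives $X_j=-a\xi_a/\sigma_a^2+(\sigma/\sigma_a)g$, where $g$ is standard Gaussian and independent of $(X_{-j},\xi_a)$. So $h_j>a$ implies
$$\frac\sigma{\sigma_a}\langle\lambda_a,g\rangle\ge e_j+\frac a{\sigma_a^2}\langle\lambda_a,\xi_a\rangle.\tag{6}$$
The left side is conditionally a centered Gaussian with variance at most $\|\lambda_a\|_2^2$, which is w.o.p. at most $t^{-2}$. The event $h_j<-a$ is treated by changing the signs of $X_j$ and $w_j^*$.

*Relevant coordinates.* Take $a=C\sigma\sqrt{L/m}$ with $C$ large. By Lemma B.1(b), the right side of (6) is w.o.p. at least a large constant. Since $t^2\ge cL$, it follows that $|h_j|\le a$ w.o.p.

Next take $a=(1+\epsilon)\sigma\sqrt{2L/m}$. The right side of (6) is at least $\epsilon/2$ with probability $1-o(1)$, so $\mathbb P(|h_j|>a)=o(1)$. The two estimates are uniform in $j$ and together give $\mathbb Eh_j^2\le(2+o(1))\sigma^2L/m$. This proves (a).

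*Irrelevant coordinates.* We use $\bar\Phi(u+x)\le\bar\Phi(u)e^{-ux}$, valid for $u,x\ge0$, with $u=1/\|\lambda_a\|_2$. By (6) and Lemma B.1,
$$\mathbb P(|\hat w_j|>a)\le\frac{2n}d\exp\big(-ca\sqrt{mL}/\sigma\big)+Cd^{-K},\qquad0\le a\le\sigma.$$
In particular, the event $|\hat w_j|>\sigma$ contributes a negligible amount. Integrating the tail and summing over $j\in N$ gives $\mathbb E\|\hat w_N\|_2^2\le C\sigma^2/L$.

Finally, with $v$ as in Lemma B.1, interpolation gives
$$\|P^\perp\xi\|_2=\langle v,X_N\hat w_N\rangle\le\|X_N^\top v\|_\infty\|\hat w_N\|_1.$$
W.o.p. $\|X_N^\top v\|_\infty\le C\sqrt L$, which proves the $\ell_1$ bound. The $\ell_2$ lower bound follows because $\hat w_N$ has at most $m$ nonzero entries. ∎

### B.3 The upper bound

Basis pursuit depends only on the set of distinct rows in a resample. Given its size $m$, this set is uniform. Under both schemes, $m=(\phi+O(\eta))n$ w.o.p.

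By Jensen's inequality and Proposition B.2(a), the relevant coordinates contribute at most $(2+o(1))\sigma^2sL/(\phi n)$ to $R(\bar w_B)$. For the irrelevant coordinates, the conditional independence of the $B$ fits gives
$$\mathbb E\|\bar w_{B,N}\|_2^2=\frac1B\,\mathbb E\|\hat w_N\|_2^2+\Big(1-\frac1B\Big)\mathbb E\|\bar w_{\infty,N}\|_2^2.\tag{7}$$
The first term is of order $\sigma^2/(BL)$.

The vector $\bar w_\infty$ is an average over $m$ of subsampled ensembles of size $m$. By Jensen's inequality and Theorem 3.1(ii), in the form proved in A.3,
$$\mathbb E\|\bar w_{\infty,N}\|_2^2\le C\Big(\frac{nL}d\Big)^\gamma\frac{\sigma^2}L+\text{negligible}\le C\sigma^2\Big(\frac nd\Big)^\gamma.$$
This proves the upper bound.

### B.4 The lower bound

The left side of (7) is at least $\mathbb E\|\hat w_N\|_2^2/B$. By Jensen's inequality it is also at least $\mathbb E\|\bar w_{\infty,N}\|_2^2$, which it remains to bound from below.

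Now let $\xi$ and $X_j$ have all $n$ rows. For $j\in N$ put
$$G_j=\frac{\langle\xi,X_j\rangle}{\|\xi\|_2},\qquad b=\frac{\sqrt\phi\;t}{1+\phi},\qquad M=\mathbb E\sum_{j\in N}\bar w_{\infty,j}\sinh(bG_j).$$
Each $G_j$ is standard Gaussian, so Cauchy–Schwarz gives
$$\mathbb E\|\bar w_{\infty,N}\|_2^2\ge\frac{M^2}{d\,e^{2b^2}}.\tag{8}$$

By linearity, we may replace $\bar w_\infty$ in $M$ by a single fit $\hat w$, with set of distinct rows $I$. Let $\rho=\|\xi_I\|_2/\|\xi\|_2$ and $g_j=\langle\xi_I,X_{I,j}\rangle/\|\xi_I\|_2$. Then $G_j=\rho g_j+\sqrt{1-\rho^2}\,g_j'$, where $g_j'$ is standard Gaussian and independent of $(I,\xi,X_I)$.

Write $\epsilon_j=\operatorname{sgn}(\hat w_j)$. Integrating out $g'_j$ gives $2M=M_+-M_-$, where
$$M_\pm=\mathbb E\Big[e^{b^2(1-\rho^2)/2}\sum_{j\in N}|\hat w_j|\,e^{\pm b\rho\epsilon_jg_j}\Big].$$
W.o.p. $\rho^2=\phi+O(\eta)$. Since $b^2\le L/2$, the fourth moments of all exponential factors are bounded by a fixed power of $d$. By Hölder's inequality, the failure of an overwhelming event again contributes a negligible amount.

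*Step 1: $M_+$ is large.* Let $r=X_{I,N}\hat w_N=\xi_I-X_{I,S}h_S$. By Proposition B.2(a), w.o.p.
$$\frac{\|r-\xi_I\|_2^2}{\|\xi_I\|_2^2}\le\frac{CsL}n\le CL^{-3}.$$
The cosine of the angle between $r$ and $\xi_I$ is therefore at least $1-CL^{-3}$. By complementary slackness and Lemma B.1(a), w.o.p. $\|\hat w_N\|_1=\langle\lambda,r\rangle\le\|r\|_2/t$. Hence
$$\sum_{j\in N}\frac{|\hat w_j|}{\|\hat w_N\|_1}\,\epsilon_jg_j=\frac{\langle r,\xi_I\rangle}{\|\xi_I\|_2\|\hat w_N\|_1}\ge t(1-CL^{-3}).$$
Jensen's inequality with these weights, Proposition B.2(b) and $\eta L\to0$ now give
$$M_+\ge c\sigma\sqrt{n/L}\;\exp\big(b^2(1-\phi)/2+b\sqrt\phi\,t\big).$$

*Step 2: $M_-$ is smaller.* Let $\lambda^{(j)}$ be the dual solution on $I$ without column $j$, and let $U=\langle\lambda^{(j)},X_{I,j}\rangle/\|\lambda^{(j)}\|_2$. By (5) with $a=0$, the event $\hat w_j\ne0$ implies $\epsilon_jU\ge1/\|\lambda^{(j)}\|_2$.

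W.o.p. $\langle\lambda^{(j)},\xi_I\rangle\ge0$ and $\rho^2=\phi+O(\eta)$, and this event does not involve column $j$. On it we can write $g_j=\alpha U+\sqrt{1-\alpha^2}\,Z$ with $\alpha\ge0$, where $U$ and $Z$ are conditionally independent standard Gaussians. Thus $-\epsilon_jg_j\le|Z|$ whenever $\hat w_j\ne0$. Restricted to this event, Lemma B.1(a) gives
$$\mathbb E\big[\mathbf 1\{\hat w_j\ne0\}\,e^{-2b\rho\epsilon_jg_j}\big]\le C\,\frac nd\,e^{2b^2\phi}.$$
By Cauchy–Schwarz and Proposition B.2(b),
$$M_-\le C\sigma\sqrt{n/L}\;\exp\big(b^2(1-\phi)/2+b^2\phi\big).$$
Since $b^2\phi-b\sqrt\phi\,t=-\phi t^2/(1+\phi)^2\to-\infty$, we have $M_-=o(M_+)$.

*Step 3: conclusion.* We insert $M\ge M_+/4$ into (8), and use (4) and $2\phi/(1+\phi)=1-\gamma$:
$$\mathbb E\|\bar w_{\infty,N}\|_2^2\ge\frac{c\sigma^2n}{dL}\exp\Big(\frac{\phi t^2}{1+\phi}\Big)\ge\frac{c\sigma^2n}{dL}\Big(\frac d{nL^{3/2}}\Big)^{1-\gamma}\ge\frac{c\sigma^2(n/d)^\gamma}{L^{5/2}}.\qquad∎$$

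## C Proof of Theorem 2.2

Consider one fit on $m\in[\phi n,n]$ rows, and let $P$ be the projection onto the span of $X_S$. Let $\delta=\min_{|T|=k}s_{\min}(X_T)$.

There are at most $d^k\le e^{m/2}$ sets $T$. A union bound and (3) give $\mathbb E(\sqrt m/\delta)^8\le C$. A union bound also gives $\max_{|T|=k}\|X_T\|\le C\sqrt m$ w.o.p. Since $\|\hat w\|_2\le\|y\|_2/\delta$, the failure of an overwhelming event is again negligible.

**Step 1: the first $s$ steps select $S$.** Run forward selection on the columns in $S$ alone. Its residuals are independent of $X_N$, so w.o.p. each residual $r$ satisfies
$$\|X_N^\top r\|_\infty\le C\sqrt L\,\big(\|Pr\|_2+2\sigma\sqrt m\big).$$
W.o.p. we also have $s_{\min}(X_S)\ge\sqrt m/2$, and every least squares coefficient on $S$ has magnitude at least $\frac12C_0\sigma\sqrt{L/n}$.

Suppose that $q\ge1$ columns of $S$ remain unselected. Then $\|Pr\|_2\ge cC_0\sigma\sqrt{qL}$. The vector $X_S^\top r$ has at most $q$ nonzero entries, so
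$$\|X_S^\top r\|_\infty\ge\tfrac12\sqrt{m/q}\;\|Pr\|_2.$$
This exceeds $\|X_N^\top r\|_\infty$, because $sL/m\to0$ and $C_0$ is large. The unrestricted algorithm therefore makes the same first $s$ choices.

**Step 2: the upper bound.** Let $\tilde w$ be obtained by starting from $S$ and making $k-s$ further steps. By Step 1, $\hat w=\tilde w$ w.o.p. The vector $\tilde w-w^*$ is a least squares fit of $\xi$ on $k$ columns, so $\|\tilde w_N\|_2\le\|\xi\|_2/\delta$ and $\mathbb E\|\tilde w_N\|_2^2\le C\sigma^2$.

The vector $\tilde w_N$ is a function of $(X_S,P^\perp X_N,P^\perp\xi)$. Given these variables,
$$\tilde w_S-w^*_S=X_S^+(\xi-X_N\tilde w_N)$$
is a centered Gaussian vector with covariance $(\sigma^2+\|\tilde w_N\|_2^2)(X_S^\top X_S)^{-1}$. Since $\operatorname{tr}(X_S^\top X_S)^{-1}\le s/\delta^2$, its expected squared norm is at most $C\sigma^2s/m$.

By Jensen's inequality, the same bound holds for the relevant coordinates of $\bar w_B$. For the irrelevant coordinates, (7), Theorem 3.1(ii) and $kL\le n$ give the bound $C\sigma^2[1/B+(n/d)^\gamma]$.

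**Step 3: the lower bound for a single fit.** Let $r_l$ be the residual after $l$ steps, and let $\tau_l=\|X^\top r_l\|_\infty/\|r_l\|_2$. A new column is used whenever it beats the selected column at some step $l<k$. Its conditional probability of being used is thus at least $\max_{l<k}2\bar\Phi(\tau_l)$. By Lemma A.1, w.o.p. $\tau_l\ge t$ for all $l<k$.

W.o.p. all columns have squared norm at most $2m$, and then $\|r_{l+1}\|_2^2\le(1-t^2/(2m))\|r_l\|_2^2$. We have $r_s=P^\perp\xi$ and $(k-s)t^2/(2m)\le1/2$. Therefore, w.o.p.
$$Cm\|\hat w_N\|_2^2\ge\|P^\perp X_N\hat w_N\|_2^2=\|r_s\|_2^2-\|r_k\|_2^2\ge c\sigma^2(k-s)L.\qquad∎$$
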